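# An Error-Correcting Approach to Depth-Independent Perturbation Bounds for Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every feedforward ReLU network can be rewritten, at polynomial cost, so that its sensitivity to spectral-norm perturbations of the weights is governed by the Lipschitz constant of its function rather than by the product of the spectral norms of its layers. The new network tolerates adversarial perturbations of constant relative size in all layers at once, however deep it is. Consequently, up to an absolute constant, a classifier can be made as flat in its weights as it is robust in its input. The proof runs a self-correcting code over the reals, built from algebraic curves, inside the network.

## 1 Introduction

Many explanations of generalization in deep learning rest on the stability of a network under changes to its weights. Keskar et al. (2017) related this stability to test error. Dinh et al. (2017) showed that naive measures of it can be altered just by rescaling the layers.

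Neyshabur, Bhojanapalli and Srebro (2018) used a measure that such rescaling does not affect, the relative size $\rho_i=\|U_i\|_2/\|W_i\|_2$ of a perturbation $U_i$ of layer $W_i$. For a $d$-layer network, a unit input and $\rho_i\le 1/d$, their Lemma 2 gives
$$|f_{\mathbf w+\mathbf u}(x)-f_{\mathbf w}(x)|\le e\Big(\prod_{i=1}^d\|W_i\|_2\Big)\sum_{i=1}^d\rho_i. \tag{1}$$
The product in (1) passes into their PAC-Bayes bound. It also appears in the bounds of Bartlett et al. (2017) and Shamir (2026), and it can exceed the Lipschitz constant $L$ of $f_{\mathbf w}$ by a factor exponential in $d$.

Arora et al. (2018), Nagarajan and Kolter (2019) and Wei and Ma (2020) replaced the product with quantities measured on the data, such as interlayer Jacobians. These describe a given set of weights, and need not be small when $L$ is.

In this paper we ask how much of this sensitivity belongs to the function: *how flat can a network of comparable size be made, if it has to compute the same thing?* A perturbation of the first layer can imitate any perturbation of the input, so sensitivity $L$ cannot be avoided. We prove that this is the only obstruction. For every $\epsilon>0$ there is a ReLU network $f_{\mathbf v}$ of polynomial size such that
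$$\big|\lambda^{-1}f_{\mathbf v+\mathbf u}(x)-f_{\mathbf w}(x)\big|\le CL\big(\max_i\rho_i+\epsilon\big)\qquad\text{whenever }\max_i\rho_i\le\rho_0. \tag{2}$$
Here the $\rho_i$ refer to the layers of $\mathbf v$, the constants $C$ and $\rho_0$ are absolute, and $\lambda>0$ is the value of one hidden unit. Dividing by $\lambda$ does not change the predicted label.

Redundancy alone does not give (2). Replacing each unit by $r$ copies scaled by $r^{-1/2}$ changes neither the spectral norms nor the effect of a perturbation copied in the same way. We instead show that a perturbed network can simulate a noisy circuit acting on probability distributions (Lemma 1). We then construct a real code that such a circuit can maintain (Lemma 2) and compute with (Lemma 3).

### 1.1 Preliminaries

A network is a map $f_{\mathbf w}(x)=W_d\phi(W_{d-1}\phi(\cdots\phi(W_1x)))$ from $\mathbb R^n$ to $\mathbb R^k$, with ReLU activation $\phi$, no biases, and at most $h$ units per layer. By homogeneity we consider only unit inputs. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. The *radius* of a perturbation $\mathbf u$ is $\rho=\max_i\rho_i$. The perturbation may depend on the input. Unless subscripted, $C$, $O(\cdot)$ and $\mathrm{poly}(\cdot)$ involve only absolute constants.

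**Flatness and robustness.** The margin of a score vector $o$ for label $y$ is $o[y]-\max_{j\ne y}o[j]$. Let $\mathrm{flat}(\mathbf w;x,y)$ be the supremum of the $r$ such that $f_{\mathbf w+\mathbf u}(x)$ has positive margin for all $\mathbf u$ of radius at most $r$. Let $\mathrm{rob}_\gamma(\mathbf w;x,y)$ be the supremum of the $r$ such that $f_{\mathbf w}(x')$ has margin above $\gamma$ whenever $|x'-x|\le r$. Empty suprema are zero. Taking $U_1=W_1(x'-x)x^\top$ turns $f_{\mathbf w}(x)$ into $f_{\mathbf w}(x')$, so
$$\mathrm{flat}(\mathbf w;x,y)\le \mathrm{rob}_0(\mathbf w;x,y)\le1. \tag{3}$$

**Truncated norm.** Finite sets carry the uniform probability measure. Let $\mathrm{clip}_a$ be the projection onto $[-a,a]$ and $\mathrm{ex}_a(t)=t-\mathrm{clip}_a(t)$, omitting $a$ when $a=1$. Then
$$|\mathrm{ex}_a(t)|\le \frac{t^2}{4a},\qquad |\mathrm{ex}_a(t)-\mathrm{ex}_a(t')|\le|t-t'|\,\mathbf 1\big[\max(|t|,|t'|)>a\big]. \tag{4}$$
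For a random variable $X$, put $\|X\|_*=\|\mathrm{clip}\,X\|_{L^2}$. This quantity is monotone in $|X|$ and satisfies the triangle inequality.

### 1.2 Sampling circuit framework

Fix a finite set $\Omega$ of *positions* and a finite alphabet $A$ with at least three letters, two of which are marked $\oplus$ and $\ominus$. A *state* $p$ assigns a distribution $p_\omega$ on $A$ to each position. Its *bias* is the function $\omega\mapsto p_\omega(\oplus)-p_\omega(\ominus)$. We compare states by the Hellinger distance,
$$H(p,p')^2=\mathbb E_\omega\big|\sqrt{p_\omega}-\sqrt{p'_\omega}\big|^2 .$$

A *step* $\Gamma$ with $b$ queries produces a new state as follows. At position $\omega$, draw a uniform seed $\xi$ from a finite set $\Xi$. Draw independent letters $a_j\sim p_{\pi_{\xi,j}(\omega)}$ for $j\le b$, where each $\pi_{\xi,j}$ is a permutation of $\Omega$. Output an arbitrary fixed function of $(\omega,\xi,a_1,\dots,a_b)$. The law of this output is $(\Gamma p)_\omega$.

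A *sampling circuit* consists of steps $\Gamma_1,\dots,\Gamma_T$ and linear maps $E_{\rm in}:\mathbb R^n\to L^2(\Omega)$ and $E_{\rm out}:L^2(\Omega)\to\mathbb R^k$ of norm at most one. Its size is the largest of $n,k,T,|\Omega|,|A|,|\Xi|$. The initial state $p^x$ is supported on the marked letters and has bias $\tau(E_{\rm in}x)$, where $\tau(t)=2t/(1+t^2)$. A *$\nu$-noisy run* on $x$ is any sequence of states with
$$H(p^0,p^x)\le\nu,\qquad H(p^t,\Gamma_tp^{t-1})\le\nu .$$
Its output is $E_{\rm out}$ applied to the bias of $p^T$.

**Lemma 1 (Simulation).** *For every $b$ there is $C_b\ge1$ such that the following holds. Given a sampling circuit of size $S$ with $b$ queries per step, and $\epsilon>0$, there is a network $f_{\mathbf v}$ of depth and width $\mathrm{poly}_b(S,1/\epsilon)$ with a designated hidden unit. For every unit $x$ and every $\mathbf u$ with $\nu:=C_b(\rho+\epsilon)\le1$, the value $\lambda$ of this unit is positive and satisfies $|\ln\lambda|\le C_b(\epsilon+\sum_i\rho_i)$. Moreover, $f_{\mathbf v+\mathbf u}(x)/\lambda$ is within $\nu$ of the output of some $\nu$-noisy run on $x$.*

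The noise level $\nu$ does not depend on the size of the circuit. It therefore suffices to compute reliably with $O(1)$ queries per step.

## 2 Perturbation Bound

We store data as the Fourier coefficients of a function on $\Omega$. For a state $p$ with real letters and a function $c$ on $\Omega$, let
$$\mathrm{err}(p,c)=\|Y-c(\omega)\|_*,\qquad \omega\text{ uniform},\ Y\sim p_\omega .$$
This is a weighted Euclidean norm of $\sqrt p$ with weights at most one, so
$$\mathrm{err}(p',c)\le\mathrm{err}(p,c)+H(p,p'). \tag{5}$$

**Lemma 2 (Self-Correcting Code).** *There is an absolute $\eta_0\in(0,1)$ such that for every $N\geq2$ there are an $\mathbb F_2$-vector space $\Omega$ of size $\mathrm{poly}(N)$ and a subspace $\mathcal C\subset L^2(\Omega)$, spanned by at least $N$ characters $\chi_1,\chi_2,\dots$, with the following properties.*

1. *Every $c\in\mathcal C$ satisfies $\|c\|_{L^4}^4\le3\|c\|_{L^2}^4$.*
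2. *There is a step $\Gamma$ on real letters, with $O(1)$ queries and $\mathrm{poly}(N)$ seeds, such that if $c\in\mathcal C$ and $\mathrm{err}(p,c)\le\eta\le\eta_0$, then some $c'\in\mathcal C$ satisfies*
$$\|c'-c\|_{L^2}\le\eta,\qquad \mathrm{err}(\Gamma p,c')\le\eta/100 .$$

The stored codeword can drift, but by less than one per step. We make the drift negligible by first amplifying the data by a polynomial factor.

A *program* has cells $a_1,\dots,a_N$. The first $n$ are inputs. Each later cell is given by an equation $a_t=g_t(a_i,a_j)$ with $i,j<t$, where $g_t$ is bounded by $\Lambda\ge1$ and is $\Lambda$-Lipschitz in each argument. The last $k$ of these cells are outputs. A *$\zeta$-execution* is a vector that satisfies every equation up to $\zeta$.

Let $E:\mathbb R^k\to L^2(\Omega)$ be the isometry taking the standard basis to $\chi_{N-k+1},\dots,\chi_N$. Since a bias is bounded, we will read the output through the map
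$$\Theta(o)=E^*\,\mathrm{clip}_{24}(Eo).$$

**Lemma 3 (Reliable Computation).** *There is an absolute $\nu_0\in(0,1)$ such that, for every program and $\zeta,\epsilon\in(0,1)$, some sampling circuit with $O(1)$ queries and size $\mathrm{poly}(N,\Lambda,1/\zeta,1/\epsilon)$ has the following property. For every $\nu\in[\epsilon,\nu_0]$ and every $\nu$-noisy run on a unit $x$, there is a $\zeta$-execution with input $x'$ and output $o$ such that $|x'-x|=O(\nu)$ and the output of the run is within $O(\nu)$ of $\Theta(o)/24$.*

The three lemmas are proved in Section 4. Together they show that perturbing all the weights need do no more harm than perturbing the input and the output.

**Theorem 1 (Backward Stability).** *There are absolute constants $\rho_0,C>0$ such that the following holds. Let $0<\epsilon\le\rho_0$ and $\mu=1/\lceil n/\epsilon\rceil$, and let $\mathcal G$ be the set of points of $\mu\mathbb Z^n$ of norm at most $2$. Let $F$ map $\mathcal G$ to the unit ball of $\mathbb R^k$ and be computed in binary by a Boolean circuit of size $S$.*

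*Then there is a network $f_{\mathbf v}$ of depth and width $\mathrm{poly}(S,n,k,1/\epsilon)$ such that, for every unit $x$, every $\mathbf u$ of radius $\rho\le\rho_0$ and every $o^*$ in the unit ball,*
$$\big|\lambda^{-1}f_{\mathbf v+\mathbf u}(x)-o^*\big|\le 2\max_{\tilde x\in\mathcal G,\ |\tilde x-x|\le C(\rho+\epsilon)}|F(\tilde x)-o^*|+C(\rho+\epsilon).$$
*Here $\lambda>0$ is the value of a designated hidden unit, and $|\ln\lambda|\le C(\epsilon+\sum_i\rho_i)$.*

*Proof.* We first invert $\Theta$, and then write a program that evaluates $\Theta^{-1}\circ F$ near a real input.

We have $\mathrm{id}-\Theta=E^*\mathrm{ex}_{24}E$. For $|o|,|o'|\le3$, inequality (4) and Lemma 2(1) give
$$\|\mathrm{ex}_{24}(Eo)-\mathrm{ex}_{24}(Eo')\|_{L^2}\le\tfrac1{24}\|E(o-o')\|_{L^4}\big(\|Eo\|_{L^4}+\|Eo'\|_{L^4}\big)\le\tfrac12|o-o'| .$$
For $|o^*|\le1$, the map $o\mapsto o^*+o-\Theta(o)$ is therefore a contraction of the ball of radius $3$. Its fixed point $\Theta^{-1}(o^*)$ has norm at most $2$ and is $2$-Lipschitz in $o^*$.

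The map $\Theta$ is an average over $\Omega$. By Hoeffding's inequality and a net, it is within $\epsilon$, throughout this ball, of an average over $\mathrm{poly}(k/\epsilon)$ positions. Iterating $O(\log(1/\epsilon))$ times, a Boolean circuit of size $\mathrm{poly}(S,k,1/\epsilon)$ computes $\Theta^{-1}\circ F$ to within $O(\epsilon)$. This size bound does not depend on $\Omega$, so the number $N$ of cells below can be fixed before the code is chosen.

A continuous program cannot round every input, so we use $R=\lceil nk/\epsilon\rceil$ shifted roundings. For each input coordinate and each threshold $j\mu/R\in[-3,3]$ with $j\in\mathbb Z$, include a gate that rises linearly from $0$ to $1$ within distance $\mu/(3R)$ of the threshold. Group the thresholds into classes by $r=j\bmod R$.

Consider a $\zeta$-execution with $\zeta\le1/4$ and input $|x'|\le3/2$. Each coordinate of $x'$ lies on the rising part of at most one gate. So for all but $n$ classes $r$, every threshold gate is within $\zeta$ of the correct bit. These bits determine the point $x^{(r)}\in\mathcal G$ with coordinates $\mu\lfloor x'_i/\mu-r/R\rfloor$, and $|x^{(r)}-x'|\le2\epsilon$.

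For each class, the program converts the bits to binary and runs the circuit for $\Theta^{-1}\circ F$. It implements NAND as $1-\varrho(a)\varrho(a')$, where $\varrho$ rises linearly from $0$ at $1/4$ to $1$ at $3/4$. Thus errors do not accumulate in the good classes. Finally, it reads each result as a vector in $[-4,4]^k$, by a formula affine in the bits, and averages over the classes.

The exceptional classes contribute $O(n\sqrt k/R)=O(\epsilon)$ to the average. With $\zeta=\epsilon/(Nk)$, so do the errors in the sums. Both $N$ and $\Lambda$ are polynomial, and the output satisfies
$$|o-\Theta^{-1}(o^*)|\le2\max_{r\text{ good}}|F(x^{(r)})-o^*|+O(\epsilon).$$
Apply Lemma 3 and then Lemma 1 to this program. Choose $\rho_0\le1/4$ small enough that $\nu\le\nu_0$ and $|x'|\le3/2$. Since $\Theta$ is $1$-Lipschitz, the theorem follows. ∎

**Theorem 2 (Perturbation Bound).** *Let $f_{\mathbf w}$ have Lipschitz constant $L>0$, and put $\kappa=\prod_i\|W_i\|_2/L$. For every $0<\epsilon\le\rho_0$ there is a network $f_{\mathbf v}$ of depth and width $\mathrm{poly}(n,d,h,\log 2\kappa,1/\epsilon)$ that satisfies (2) for all unit $x$. If $\sum_i\rho_i\le\rho_0$, it also satisfies*
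$$|f_{\mathbf v+\mathbf u}(x)-f_{\mathbf w}(x)|\le CL\Big(\sum_i\rho_i+\epsilon\Big). \tag{6}$$

*Proof.* Scale each $W_i$ to unit spectral norm, so that rounding errors add across layers. Arithmetic with $O(\log(\kappa ndh/\epsilon))$ bits then computes a map $F$ within $\epsilon$ of $f_{\mathbf w}/(4L)$ on $\mathcal G$. Apply Theorem 1 with $o^*=f_{\mathbf w}(x)/(4L)$, and multiply the last layer by $4L$. For (6), use $|\lambda-1|=O(\epsilon+\sum_i\rho_i)$ and $|f_{\mathbf w}(x)|\le L$. ∎

**Theorem 3 (Flatness from Robustness).** *There is an absolute $c>0$ such that the following holds. For every network $f_{\mathbf w}$, $\gamma>0$ and $0<\epsilon\le\rho_0$, there is a network $f_{\mathbf v}$ of depth and width $\mathrm{poly}\big(n,d,h,\log(2+\prod_i\|W_i\|_2/\gamma),1/\epsilon\big)$ such that, for all unit $x$ and all labels $y$,*
$$\mathrm{flat}(\mathbf v;x,y)\ge c\cdot\mathrm{rob}_\gamma(\mathbf w;x,y)-\epsilon .$$

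*Proof.* Let $F$ compute the scores of $f_{\mathbf w}$ to within $\gamma/2$ and return the basis vector of the largest. Put $c=\min(\rho_0,1/(3C))$. If $\rho<c\cdot\mathrm{rob}_\gamma-\epsilon$, then $C(\rho+\epsilon)<\mathrm{rob}_\gamma/3\le1/3$. With $o^*=e_y$, the maximum in Theorem 1 vanishes. Hence $f_{\mathbf v+\mathbf u}(x)/\lambda$ is within $1/3$ of $e_y$ and has positive margin. ∎

## 3 Comparison to Existing Perturbation Bounds

Bound (2) improves on (1) in three places. The product of spectral norms becomes $L$, the sum over layers becomes a maximum, and the admissible radius $1/d$ becomes a constant. The old product survives only through its logarithm, in the size of the network.

Little more is possible, apart from constants. If (6) holds for arbitrarily small $\epsilon$ with some $L'$ in place of $CL$, the first-layer perturbation behind (3) shows that $L'\ge L$. The factor $\lambda$ in (2) is needed because $U_i=\rho W_i$ multiplies the output of any $d$-layer network by $(1+\rho)^d$. Radius one is enough to erase a layer.

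Wei and Ma (2020) define the all-layer margin by injecting errors into all layers and taking the Euclidean norm of their relative sizes. When the layers have unit spectral norm, an error injected at a linear layer is a rank-one weight perturbation of the same relative size. Theorem 3 thus makes this margin at least a constant times the input margin, up to $\epsilon$. It does so against a stronger adversary, whose budget is renewed at every layer.

Threshold theorems for random faults go back to von Neumann (1956). Spielman (1996) obtained them using algebraic codes, and Zlokapa et al. (2022) proved one for neural networks with random noise. Adversarial faults in discrete circuits were studied by Gál and Szegedy (1995) and Anshu et al. (2026), and a recent preprint (arXiv:2612.29299) treats a constant fraction of them in quantum circuits. Those adversarial models limit the number of faulty locations. Here every unit is perturbed, and the input is an unencoded real vector. To our knowledge, no threshold theorem was known for spectral perturbations.

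Several ingredients have earlier sources:

- Decoding from overlapping local views follows Sipser and Spielman (1996), and was used to build Euclidean sections by Guruswami et al. (2010).
- The code in Lemma 2 is modeled on the short code of Barak et al. (2012).
- Its length is polynomial because products of functions on a curve span a small space, a fact exploited by Chudnovsky and Chudnovsky (1988). The use of curves was also suggested by Ashikhmin et al. (2001).
- The fourth-moment bound is the Sidon set argument of Rudin (1960).
- The local decoder is a one-step robust estimator, as in Bickel (1975).
- The inversion of $\Theta$ is a form of Kashin representation (Lyubarskii and Vershynin, 2010).

Our theorems do not improve the PAC-Bayes generalization bound, which also pays for the width and stable ranks of $\mathbf v$. They do determine what flatness alone can say about a training set. Take $m$ unit vectors, and let $\Delta$ be the least distance between two with different labels. By (3), no network has flatness above $\Delta/2$ at all of them. Conversely, apply Theorem 1 to the nearest-neighbor rule for the points rounded to within $\Delta/10$. As in Theorem 3, this gives a network of size $\mathrm{poly}(m,n,k,1/\Delta)$ with flatness $\Omega(\Delta)$ at all of them. The best attainable flatness is therefore $\Theta(\Delta)$, whether the labels are meaningful or random.

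## 4 Proofs of Lemmas

### Proof of Lemma 1

Let $\mathsf Q(z)=(z,\ |z|,\ zz^\top/|z|)$, with $\mathsf Q(0)=0$. This map is positively homogeneous and $O(1)$-Lipschitz. Call a map *tame* if it is a composition of $O_b(1)$ maps, each of which either is linear with norm $O_b(1)$ or applies $\mathsf Q$ to each block of a partition of the coordinates. All dimensions below are $\mathrm{poly}_b(S)$.

**Tame maps are shallow networks.** For a standard Gaussian $g\in\mathbb R^a$,
$$\mathbb E\big[\,|g^\top z|\,(1,\ gg^\top-I)\big]=\sqrt{2/\pi}\,\big(|z|,\ zz^\top/|z|\big).$$
Replace the expectation by an average over $s$ samples $g_j$, using hidden units $s^{-1/2}\phi(\pm g_j^\top z)$. Carry $z$ itself through $\phi(\pm z)$.

The second-moment operators of $g$ and $(1,gg^\top-I)$ have norms $1$ and $2$. For $s\ge\mathrm{poly}(a)$, Chebyshev's inequality bounds their empirical versions by $3$ with probability $0.9$, and then both weight matrices have spectral norm $O(1)$. By symmetrization and contraction, each output coordinate has expected uniform error $O(\sqrt{a/s})$ on the unit ball. So some choice of $\mathrm{poly}(a/\epsilon')$ samples gives error at most $\epsilon'|z|$ everywhere.

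These bounds are preserved by direct sums. Composing, every tame map is approximated by a network with $O_b(1)$ layers of norm $O_b(1)$. By the telescoping argument behind (1), its error under a perturbation with all $\rho_i\le1$ is
$$O_b\Big(\epsilon'+\sum\rho_i\Big)|z|, \tag{7}$$
where the sum runs over its own layers. We take $\epsilon'=\epsilon/(T+2)$.

**States as vectors.** Represent a state by
$$\iota(p)=\big(1,\ |\Omega|^{-1/2}(\sqrt{p_\omega})_\omega\big).$$
To read a state from any vector $z=(\lambda,|\Omega|^{-1/2}(v_\omega)_\omega)$ with $\lambda>0$, use the inverse stereographic projection
$$\mathsf S(v)=\frac{(2v,\ 1-|v|^2)}{1+|v|^2}.$$
It is $2$-Lipschitz, takes values in the unit sphere, and equals $(v,0)$ when $|v|=1$. Let $\mathrm{dec}(z)_\omega$ consist of the squared coordinates of $\mathsf S(v_\omega/\lambda)$, with the last one added to a fixed unmarked letter. Then
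$$H(\mathrm{dec}(z),p)\le2\,|z/\lambda-\iota(p)|\quad\text{for every state }p. \tag{8}$$

**Each step is tame.** We claim that $z\mapsto\lambda\,\iota(\Gamma\,\mathrm{dec}(z))$ agrees with a tame map on $\lambda>0$. By homogeneity, the factors $|\Omega|^{-1/2}$ pass through all blockwise operations.

First append $\lambda$ to each $v_\omega$, which is a linear map of norm $O(1)$. For $t=(v_\omega,\lambda)$, the last column of $tt^\top/|t|$ is $\lambda t/|t|$. Repeating this operation gives $\lambda^2t/|t|^2$. We thus obtain
$$u_\omega=2\lambda^2t/|t|^2-(0,\lambda)=\lambda\,\mathsf S(v_\omega/\lambda),\qquad |u_\omega|=\lambda .$$

Next, for each $(\omega,\xi)$, collect the $b$ queried vectors with weight $|\Xi|^{-1/2}$. Since the queries are permutations, this copying has norm $\sqrt b$. If $|u|=|u'|=\lambda$, an off-diagonal block of $\mathsf Q(u,u')$ equals $u\otimes u'/(\sqrt2\lambda)$. So $b-1$ applications of $\mathsf Q$ form the tensor product of the queried vectors, divided by $\lambda^{b-1}$.

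The squared entries are now $\lambda^2$ times the joint probabilities of the seed and the sampled letters. Group the entries at $\omega$ by the letter they produce, and take the norm of each group. This gives $\lambda\sqrt{(\Gamma\,\mathrm{dec}(z))_\omega}$, proving the claim.

The input map $x\mapsto\iota(p^x)$ agrees with a tame map on the unit sphere. Take $\lambda=|x|$. With $t=(E_{\rm in}x)(\omega)$, the last-column operation gives $(t,1)/\sqrt{1+t^2}$. An orthogonal map and absolute values then give $|1\pm t|/\sqrt{2(1+t^2)}$, whose squares are $(1\pm\tau(t))/2$. The output map $z\mapsto\lambda E_{\rm out}(\text{bias of }\mathrm{dec}(z))$ is tame too, because the required probabilities, times $\lambda$, lie on the diagonal of $u_\omega u_\omega^\top/|u_\omega|$.

**The network.** Concatenate the networks for these $T+2$ maps. The ReLUs between them do not increase the errors, as the exact outputs are nonnegative. Let $z_t$ be the perturbed activation after step $t$, with first coordinate $\lambda_t$, and let $p^t=\mathrm{dec}(z_t)$.

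Suppose that $\lambda_{t-1}>0$ and $|z_{t-1}|\le2\lambda_{t-1}$. By (7),
$$z_t=\lambda_{t-1}\big(\iota(\Gamma_tp^{t-1})+e_t\big),\qquad |e_t|=O_b\Big(\epsilon'+\sum\rho_i\Big),$$
with the sum over the layers of this stage. For $C_b$ large, $|e_t|\le\nu/10$. Since $|\iota(\cdot)|=\sqrt2$, we get $\lambda_t>0$, $|z_t|\le2\lambda_t$ and $|\ln(\lambda_t/\lambda_{t-1})|\le2|e_t|$. By (8), $H(p^t,\Gamma_tp^{t-1})\le6|e_t|\le\nu$.

The input stage starts the induction in the same way. Designate $\lambda=\lambda_T$. Summing the logarithms and applying (7) to the output stage completes the proof. ∎

### Proof of Lemma 2

**A local decoder.** Let $\mathcal U$ be a space of functions on a finite set such that $\|u\|_{L^4}^4\le3\|u\|_{L^2}^4$ for all $u\in\mathcal U$. Let $\Pi_{\mathcal U}$ be its orthogonal projection. Given a function $Y$, choose $\hat c\in\mathcal U$ minimizing $\|Y-\hat c\|_*$. A minimizer exists, since the squared objective is a minimum of finitely many nonnegative convex quadratics. Put $\mathsf D(Y)=\hat c+\Pi_{\mathcal U}\mathrm{clip}(Y-\hat c)$. We claim that, for all $c\in\mathcal U$ and all $e$,
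$$\|\mathsf D(c+e)-c-\Pi_{\mathcal U}\mathrm{clip}(e)\|_*\le24\,\|e\|_*^{3/2}. \tag{9}$$

Let $\sigma=\|e\|_*$. The claim is trivial unless $\sigma<1/4$. By (4), every $u\in\mathcal U$ has $\|u\|_*\ge\|u\|_{L^2}-\frac{\sqrt3}4\|u\|_{L^2}^2$. By monotonicity, this gives $\|u\|_*\ge\frac12\min(1,\|u\|_{L^2})$. For $u=\hat c-c$ we have $\|u\|_*\le2\sigma$, so $\|u\|_{L^2}\le4\sigma$ and $\|u\|_{L^4}\le6\sigma$.

The function on the left of (9) is $\Pi_{\mathcal U}[\mathrm{ex}(e)-\mathrm{ex}(e-u)]$. By (4), the bracket is at most $|u|(|\mathrm{clip}\,e|+|u|)$ in absolute value. Its $L^2$ norm is therefore at most $6\sigma(\sigma^{1/2}+6\sigma)\le24\sigma^{3/2}$.

**The code.** We use the following result of Garcia and Stichtenoth (1996). *For every prime power $\ell$ and every $i\ge1$, there is a function field with constant field $\mathbb F=\mathbb F_{\ell^2}$, genus at most $\ell^i$, and at least $J+1$ rational places, where $J=(\ell-1)\ell^i$.*

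Let $\ell$ be a large power of two, to be fixed below, and call the places $P_0,\dots,P_J$. Let $\mathcal L(t)$ be the space of functions with no poles except one of order at most $t$ at $P_0$. It contains the constants, and its nonzero elements have at most $t$ zeros. By Riemann–Roch, its dimension lies between $t+1-\ell^i$ and $t+1$. Define
$$G=\mathcal L(2\ell^i)\times\mathcal L(6\ell^i),\qquad Z=\{(\theta,\theta^3):\theta\in\mathcal L(2\ell^i)\}\subset G .$$
Let $\Omega=\mathrm{Hom}(G,\mathbb F_2)$ and $\chi_z(\omega)=(-1)^{\omega(z)}$. Let $\mathcal C$ be the span of $\{\chi_z:z\in Z\}$, with orthogonal projection $\Pi$. Taking the least $i$ with $|\mathbb F|^{\ell^i}\ge N$ gives $|Z|\ge N$ and $|\Omega|\le|\mathbb F|^{8\ell^i+2}=\mathrm{poly}_\ell(N)$.

In characteristic two, $\theta_1+\dots+\theta_4=0$ implies
$$\theta_1^3+\dots+\theta_4^3=(\theta_1+\theta_2)(\theta_1+\theta_3)(\theta_2+\theta_3).$$
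So four elements of $Z$ sum to zero only if they are equal in pairs. Expanding the fourth power proves part 1.

For $z=(\theta,\psi)\in G$ and $1\le j\le J$, put $z_j=(\theta(P_j),\psi(P_j))$. Let $\Omega_j$ be the subgroup of those $\omega$ that depend only on $z_j$. It has $\ell^4$ elements. On a coset of $\Omega_j$, the functions $\chi_z$ and $\chi_{z'}$ agree up to sign if $z_j=z'_j$, and are orthogonal otherwise. The same identity, applied in $\mathbb F$, shows that the restriction of $\mathcal C$ to any coset satisfies the fourth-moment bound.

Let $\Pi_j$ project onto this restriction on each coset, and let $A_j$ average over each coset. Then
$$\Pi_j\chi_z=\mathbf 1[\psi(P_j)=\theta(P_j)^3]\,\chi_z,\qquad A_j\chi_z=\mathbf 1[z_j=0]\,\chi_z .$$
A nonzero element of $\mathcal L(6\ell^i)$ vanishes on at most a fraction $\delta=6/(\ell-1)$ of the places $P_1,\dots,P_J$. Hence, for every function $m$ on $\Omega$,
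$$\|\mathbb E_j\Pi_jm-\Pi m\|_{L^2}\le\delta\|m\|_{L^2},\qquad \mathbb E_j\|A_jm\|_{L^2}^2\le(\mathbb Em)^2+\delta\|m\|_{L^2}^2. \tag{10}$$

**The step.** To produce a *vote* at $\omega$, choose a uniform $j$ and sample one letter at each point of $B=\omega+\Omega_j$. Apply the decoder for $\mathcal C|_B$ and evaluate the result at $\omega$. The step produces $\ell$ independent votes and combines them using the decoder for the constant functions on $\ell$ points. It has $J^\ell$ seeds and makes $\ell^5$ queries, all of them translations.

**Analysis.** Set $\eta_0=\ell^{-1/2}$. The implied constants below do not depend on $\ell$. Let $e(\omega')$ be a sample at $\omega'$ minus $c(\omega')$. Let $m_1(\omega')$ and $m_2(\omega')$ be the first two moments of $\mathrm{clip}\,e(\omega')$. Then $\|m_1\|_{L^2}\le\eta$, $0\le m_2\le1$ and $\mathbb Em_2\le\eta^2$.

Consider one vote at a uniform $\omega$, and let $\sigma^2$ be the average of $(\mathrm{clip}\,e)^2$ over $B$. We have $\mathbb E\sigma^2\le\eta^2$. By independence of the samples and (10),
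$$\mathbb E\sigma^4\le\mathbb E_j\|A_jm_2\|_{L^2}^2+\ell^{-4}\eta^2\le\eta^4+\delta\eta^2+\ell^{-4}\eta^2=O(\eta^2/\ell).$$

Write the vote as $c(\omega)+X+D$, where $X=(\Pi_{\mathcal C|_B}\mathrm{clip}\,e)(\omega)$. Given $j$, $B$ and the samples, $\omega$ is uniform in $B$. The fourth-moment bound, (9) and Cauchy–Schwarz therefore give
$$\mathbb EX^2\le\eta^2,\qquad \mathbb EX^4\le3\,\mathbb E\sigma^4=O(\eta^2/\ell),\qquad \|D\|_*^2\le24^2\,\mathbb E\sigma^3=O(\eta^2\ell^{-1/2}).$$
Put $X'=\mathrm{clip}(X+D)$. Since $|X'-X|\le2|\mathrm{clip}\,D|+X^2$ and $|X'|\le|X|+|\mathrm{clip}\,D|$,
$$\|X'-X\|_{L^2}=O(\eta\ell^{-1/4}),\qquad \mathbb EX'^2=O(\eta^2),\qquad \mathbb EX'^4=O(\eta^2\ell^{-1/2}).$$

Let a bar denote the average over the $\ell$ votes. By (9) and Jensen's inequality, the output is $c(\omega)+\overline{X'}+D'$, where
$$\|D'\|_*^2\le24^2\,\mathbb E|X'|^3=O(\eta^2\ell^{-1/4}).$$
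The votes are independent given $\omega$, so $\overline X$ is within $\eta\ell^{-1/2}$ in $L^2$ of $\mathbb E[X\mid\omega]=\mathbb E_j\Pi_jm_1(\omega)$. By (10), this in turn is within $\delta\eta$ of $\Pi m_1$.

Take $c'=c+\Pi m_1$. Then $\|c'-c\|_{L^2}\le\eta$ and $\mathrm{err}(\Gamma p,c')=O(\eta\ell^{-1/8})$. Fixing $\ell$ to be a large absolute constant proves part 2. ∎

### Proof of Lemma 3

A letter is a tuple $(R,Y^1,Y^2,Y^3)$ of multiples of $2^{-P}$, with $|R|\le1$ and $|Y^i|\le2^P$. The marked letters are $(\pm1,0,0,0)$. We call $R$ the *raw entry* and the $Y^i$ *tracks*. Put $c^*=\sum_{i\le n}x_i\chi_i$, $E_{\rm in}x=c^*/M$ and $E_{\rm out}=E^*$, where $M\geq1$ is a constant chosen below.

A *round* applies an operation with at most four queries. It then applies the correction of Lemma 2 to each track while keeping the raw entry, and rounds to the nearest letter. This composition is a single step with $O(1)$ queries. All codewords below are polynomially bounded. We choose a logarithmic $P$ so that they lie in $[-2^P,2^P]$ and $2^{-P}\le\epsilon^2$. Lemma 2 and (5) then give:

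> (∗) If an operation leaves a track with error at most $\eta\le\eta_0$ from $c\in\mathcal C$, then after the noisy round the track has error at most $\eta/100+2\nu$ from a codeword within $L^2$ distance $\eta$ of $c$.

Put $\alpha=\eta_0/2$, $\beta=\eta_0/6$ and $\nu_0=\beta/100$.

**Loading the input.** On $[-1/2,1/2]$ we have $\tau'\ge1/2$, so some $2$-Lipschitz $\tau^{-1}:\mathbb R\to\mathbb R$ inverts $\tau$ there. Let $K_t=2^tK_0$, with $K_0\le\beta$ a small constant. In round $t=1,\dots,T_0$, replace the raw entry by the average of four samples from the same position. Set tracks 2 and 3 to zero. Replace $Y^1$ by
$$2Y^1+\mathrm{clip}_\alpha\big(K_tM\tau^{-1}(R)-2Y^1\big). \tag{11}$$
Thus track 1 is doubled and nudged toward an estimate of $K_tc^*$. We will take $T_0\ge\log_2(1/\epsilon)$. Let $t^*=\lfloor\log_2(1/\nu)\rfloor\le T_0$. The circuit does not depend on $t^*$.

We first control the raw entry. Let $q$ be a distribution on $[-1,1]$ with mean $m$ and standard deviation $s$. Let $q'$ be another, with mean $m'$, and let $\theta=|\sqrt q-\sqrt{q'}|$. The triangle inequality gives $(\mathbb E_{q'}(R-m)^2)^{1/2}\le s+2\theta$. By Cauchy–Schwarz,
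$$|m'-m|=\Big|\sum_a(a-m)\big(\sqrt{q'(a)}+\sqrt{q(a)}\big)\big(\sqrt{q'(a)}-\sqrt{q(a)}\big)\Big|\le2\theta(s+\theta).$$
Let $m_t(\omega)$ and $s_t(\omega)$ be the mean and standard deviation of the raw entry after round $t$. Averaging preserves the mean and halves the deviation, and rounding costs at most $\nu^2$. Hence
$$\|s_t\|_{L^2}\le2^{-t}+6\nu,\qquad \mathbb E|m_t-m_{t-1}|=O(\nu2^{-t}+\nu^2).$$
Also $\mathbb E|m_0-\tau(c^*/M)|=O(\nu)$. After any round $t\le t^*$, therefore,
$$\mathbb E|R-\tau(c^*/M)|=O(2^{-t}+\nu+t\nu^2)=O(2^{-t}).$$
Let $D_t=K_t(M\tau^{-1}(R)-c^*)$ be the error of the estimate used in (11). For $t\le t^*$,
$$\|D_t\|_*^2\le\mathbb P(|c^*|>M/2)+O(K_tM2^{-t})\le4/M^2+O(MK_0).$$
Choose $M$, and then $K_0$, so that $\|D_t\|_*\le\beta/10$.

We claim that, for $t\le t^*$, track 1 has error at most $\beta/10$ from a codeword $c_t$ with $\|c_t-K_tc^*\|_{L^2}\le\beta$. This holds for $c_0=0$. By (4), the value (11) differs from $K_tc^*$ by at most
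$$2|D_t|+2|Y^1-c_{t-1}|+(K_{t-1}c^*-c_{t-1})^2/\alpha .$$
By Lemma 2(1), its truncated norm is at most $0.4\beta+\sqrt3\beta^2/\alpha\le\beta$. Now (∗) gives the claim for $t$.

After round $t^*$ the raw entry may be useless, but the nudge is still at most $\alpha$. If the error from $c_{t-1}$ is at most $\eta_0/10$, then (11) has error at most $\eta_0$ from $2c_{t-1}$. By (∗), the error stays below $\eta_0/10$, and $\|c_t-2c_{t-1}\|_{L^2}\le1$. With $K=K_{T_0}$, we conclude that
$$\|c_{T_0}/K-c^*\|_{L^2}\le\beta/K_{t^*}+\sum_{t>t^*}1/K_t=O(\nu). \tag{12}$$

**Running the program.** Define the *memory* $a$ to be the vector of coefficients of the codeword on track 1, divided by $K$. Every operation below turns errors of at most $\eta$ on the three tracks into errors of at most $2\eta+\epsilon$ from specified codewords. By (∗), the largest error then obeys
$$\eta\mapsto(2\eta+\epsilon)/100+2\nu .$$
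It stays below $\eta_0/10$, and it is $O(\nu)$ after $\log_2(1/\epsilon)$ rounds. Each round displaces each codeword by at most one.

Copying, zeroing, adding, subtracting and doubling tracks are such operations. So is the two-query operation
$$Y_\omega\mapsto\tfrac12\big(Y_\omega+\chi_i(\omega_0)\,Y_{\omega+\omega_0}\big).$$
On codewords it is the projection onto the characters that agree with $\chi_i$ at $\omega_0$. To *read* cell $i$, copy track 1 to another track and apply this operation for each $\omega_0$ in a basis of $\Omega$. The resulting codeword is within $O(\log|\Omega|)$ of $Ka_i\chi_i$.

To execute $a_t=g_t(a_i,a_j)$, read cells $i$ and $j$ into tracks 2 and 3. Replace $Y^2$ by
$$2^{-Q}K\,g_t\big(\chi_i(\omega)Y^2/K,\ \chi_j(\omega)Y^3/K\big)\,\chi_t(\omega),$$
where $Q$ is the least integer with $2^Q\ge C\Lambda\log|\Omega|/\epsilon$. By the Lipschitz condition, its error from the codeword $2^{-Q}Kg_t(a_i,a_j)\chi_t$ is at most
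$$2\eta+2^{-Q}\Lambda\cdot O(\log|\Omega|)\le2\eta+\epsilon .$$
Double track 2 a total of $Q$ times. Read cell $t$ into track 3, subtract it from track 1, and add track 2. This carries out the assignment with error $O(2^Q/K)$ in the Euclidean norm of the whole memory.

Choose $T_0$ so that $K$ is a large constant multiple of $2^QN^2\Lambda/(\zeta\epsilon)$. The memory after the last assignment satisfies every equation up to $O(\Lambda N2^Q/K)\le\zeta$, so its first $N$ cells form a $\zeta$-execution. By (12), its input $x'$ is within $O(\nu)$ of $x$. Let $o$ be its output.

**Reading the output.** Zero track 3. Read each output cell into track 2 and add it to track 3. The resulting codeword is within $O(k^2\log|\Omega|)\le\epsilon K$ of $KEo$, so $\|Y^3/K-Eo\|_*=O(\nu)$.

In the last step, use the seed to output a marked letter with bias $\mathrm{clip}_{24}(Y^3/K)/24$, up to $\epsilon$. The final noise changes the bias by $O(\nu)$ in $L^2$. The output of the run is therefore within $O(\nu)$ of $E^*\mathrm{clip}_{24}(Eo)/24=\Theta(o)/24$. ∎

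## 5 Conclusion

We showed that the product of spectral norms in the perturbation bound, and its restriction to radius $1/d$, are features of the chosen weights rather than of the function. At polynomial cost, the only sensitivity that remains is the function's sensitivity to its input, together with an overall scale. The constants and the degree of the polynomial in our construction are very large, and we make no claim that training finds such weights. It remains open whether nearly linear overhead is possible.
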